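\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage,hyperref}

\newcommand{\Exp}[1]{\mathrm{E}[#1]}
\newcommand{\bl}[1]{{\mathbf #1}}
\newcommand{\bs}[1]{{\boldsymbol #1}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}

\title{A short proof of asymptotic optimality for exact adaptive
regression intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hoff and Yu
that their adaptive confidence interval for a regression coefficient
has exact frequentist coverage and asymptotically attains the prior
expected width of Pratt's Bayes-optimal interval. The expected width is
written as an integral of inclusion probabilities, so that the
implicitly defined endpoints of the interval play no role. Consistency
of the estimated prior follows from a summation by parts, because the
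ratio of the true to the fitted marginal variance is monotone in the
eigenvalues of the design. No uniform law of large numbers or limiting
likelihood is needed. The proof covers the theorem in full, including
the case of zero prior variance, and also gives a rate for the
estimated prior.
\end{abstract}

\section{Introduction}

In the linear model $\bl y\sim N_n(\bl X\bs\beta,\sigma^2\bl I)$, the
usual $t$-interval for a coefficient $\beta_j$ is only one of many
procedures $C$ with \emph{constant coverage},
\begin{equation}
\Pr(\beta_j\in C\mid\bs\beta,\sigma)=1-\alpha
\quad\text{for all }\bs\beta\in\mathbb R^p\text{ and }\sigma>0.
\label{eqn:coverage}
\end{equation}
A prior distribution can be used to select one that is narrow on
average, an approach known as ``frequentist, assisted by Bayes'' (FAB).
\citet{hoff_yu_2017} showed that the prior can be learned from the same
data. Their adaptive interval satisfies (\ref{eqn:coverage}) at every
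sample size (their Theorem 2). As $n$ and $p$ grow, its prior expected
width tends to that of the oracle interval of \citet{pratt_1963}, which
knows both the prior and the error variance (their Theorem 3).

In this article we give a simpler proof of this result. As in the
original, there are two things to show: that consistent estimates of
the variances yield the oracle width, and that the marginal maximum
likelihood estimates are consistent. For the first, we study the
probability that the interval contains a fixed number $b$. This
probability converges by Slutsky's theorem, and dominated convergence
lets us integrate over $b$. For the second, we compare the likelihood
at its maximizer with the likelihood at the truth. The random part of
this comparison is a weighted sum of independent centered variables.
The weights depend on the data, but they are always monotone, so
Kolmogorov's maximal inequality controls the sum. Section 2 recalls the
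oracle interval, Section 3 defines the adaptive interval and states the
results, and Section 4 comments on the hypotheses. The appendix
contains the remaining proofs.

The closest earlier argument is that of \citet{hoff_yu_2017}, who build
on \citet{yu_hoff_2016}. They treat the endpoints as solutions of
nonlinear equations and pass to the limit with the theorems of Dini and
Vitali. For consistency they combine uniform convergence theorems of
\citet{andrews_1992} and \citet{rangarao_1962}, an analysis of the
gradient and Hessian of the limiting criterion, a general theorem on
extremum estimators \citep{newey_mcfadden_1994}, and eigenvalue
interlacing. None of these steps is needed here. We do retain their
division into two lemmas, their diagonalization of the marginal model,
and their idea of bounding the interval by comparing its spending
function with $1/2$. The integral formula for expected width is due to
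\citet{ghosh_1961} and \citet{pratt_1961}, and is the usual tool for
deriving the oracle. Comparing a criterion at the estimate and at the
truth is the familiar ``basic inequality'' \citep{vandegeer_2000}. The
reduction of monotone weights to partial sums appears in work on
risk-based tuning of shrinkage estimators by \citet{li_1986} and
\citet{xie_kou_brown_2012}; we apply it to a likelihood ratio.
\citet{dicker_erdogdu_2015} obtained root-$n$ bounds for variance
component estimates in terms of the empirical variance of the
eigenvalues, using chaining and the Hanson--Wright inequality. Their
bounds allow sub-Gaussian data and an unrestricted parameter space, but
degenerate as the prior variance or the smallest positive eigenvalue
tends to zero. Both of these cases must be covered here.

\section{Background on FAB intervals}

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution
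function and $z_x$ its $x$-quantile, with $z_0=-\infty$ and
$z_1=\infty$. The function
\[
g(x)=z_{\alpha x}-z_{\alpha(1-x)}
\]
is a continuous increasing bijection from $[0,1]$ to
$[-\infty,\infty]$, and $g(1/2)=0$. Thus $g^{-1}$ is increasing and
continuous on $[-\infty,\infty]$, endpoints included. Throughout, $x/0$
means $\infty$, $0$ or $-\infty$ according to the sign of $x$.

Suppose that $Y\mid\theta\sim N(\theta,\nu^2)$ and
$\theta\sim N(0,\tau^2)$, where $\nu>0$ and $\tau^2\geq0$ are known.
In the parametrization of \citet{yu_hoff_2016}, the oracle interval has
\emph{spending function} $s(b)=g^{-1}(2\nu b/\tau^2)$ and is given by
\[
C_s=\{b: Y+\nu z_{\alpha(1-s(b))}<b<Y+\nu z_{1-\alpha s(b)}\}.
\]
Standardizing and applying $\Phi$ puts this in the form we will use:
\begin{equation}
C_s=\{b:\alpha<H(b)<1\},\qquad
H(b)=\Phi\Big(\frac{b-Y}{\nu}\Big)+\alpha s(b).
\label{eqn:oracle}
\end{equation}

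Write $|C|$ for the Lebesgue measure of a (jointly measurable) random
set $C\subset\mathbb R$. Tonelli's theorem gives the Ghosh--Pratt
identity
\begin{equation}
\Exp{|C|}=\int_{\mathbb R}\Pr(b\in C)\,db .
\label{eqn:gp}
\end{equation}
Here and below, unconditional probabilities and expectations average
over the prior as well as the data. Minimizing the integrand for each
$b$ leads to the following classical fact, whose proof we include for
completeness.

\begin{prp}[\citealp{pratt_1963}]
\label{prp:pratt}
The interval $C_s$ minimizes $\Exp{|C|}$ among procedures $C=C(Y)$ with
$\Pr(\theta\in C\mid\theta)=1-\alpha$ for all $\theta$.
\end{prp}

\section{Adaptive FAB $t$-intervals in regression}

\subsection{Construction and exact coverage}

Let $\bl X\in\mathbb R^{n\times p}$ have rank $p$, with $2\leq p<n$.
Let $\bl a$ be column $j$ of $\bl X(\bl X^\top\bl X)^{-1}$ and put
$w_j=\|\bl a\|$. The least-squares estimate of $\beta_j$ is
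$\hat\beta_j=\bl a^\top\bl y$, and $\hat\sigma^2$ denotes the residual
sum of squares divided by $n-p$. Let $F$ be the distribution function
of the $t_{n-p}$ distribution and $t_x$ its $x$-quantile.

Given nonnegative estimates $\tilde\tau^2$ and $\tilde\sigma^2$, Hoff
and Yu use the spending function
$\tilde s(b)=g^{-1}(2w_j\tilde\sigma b/\tilde\tau^2)$ and the set
\[
C_{\tilde s}=\{b:\hat\beta_j+w_j\hat\sigma t_{\alpha(1-\tilde s(b))}
 <b<\hat\beta_j+w_j\hat\sigma t_{1-\alpha\tilde s(b)}\}.
\]
As in (\ref{eqn:oracle}), this can be written
\begin{equation}
C_{\tilde s}=\{b:\alpha<H_n(b)<1\},\qquad
H_n(b)=F\Big(\frac{b-\hat\beta_j}{w_j\hat\sigma}\Big)+\alpha\tilde s(b).
\label{eqn:adaptive}
\end{equation}
Its coverage rests on two properties, required to hold given any value
of $(\bs\beta,\sigma)$:
\begin{itemize}
\item[C1.] $\hat\beta_j\sim N(\beta_j,w_j^2\sigma^2)$, independently of
 $(n-p)\hat\sigma^2/\sigma^2\sim\chi^2_{n-p}$.
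\item[C2.] The pairs $(\hat\beta_j,\hat\sigma^2)$ and
 $(\tilde\tau^2,\tilde\sigma^2)$ are independent.
\end{itemize}

Property C1 is standard. To arrange C2, let the columns of
$\bl G\in\mathbb R^{n\times(p-1)}$ be an orthonormal basis for the
orthogonal complement of $\bl a$ in the column space of $\bl X$, and
set $\bl u=\bl G^\top\bl y/\sqrt n$. Then $\hat\beta_j$, $\hat\sigma^2$
and $\bl u$ are functions of the projections of $\bl y$ onto three
mutually orthogonal subspaces. They are therefore independent given
$(\bs\beta,\sigma)$, and C2 holds for any estimates computed from
$\bl u$.

Under the prior $\bs\beta\sim N_p(\bl 0,\tau^2\bl I)$ we have
\begin{equation}
\bl u\sim N_{p-1}\big(\bl 0,\ \tau^2\bs\Lambda+(\sigma^2/n)\bl I\big),
\qquad \bs\Lambda=\bl G^\top\bl X\bl X^\top\bl G/n .
\label{eqn:marginal}
\end{equation}
Fix a nonempty compact set $\Theta\subset[0,\infty)\times(0,\infty)$.
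By the \emph{marginal MLE} we mean any maximizer
$(\tilde\tau^2,\tilde\sigma^2/n)$ over $\Theta$ of the likelihood of
(\ref{eqn:marginal}), chosen as a measurable function of $\bl u$. This
likelihood does not depend on the choice of the basis $\bl G$.

\begin{thm}[\citealp{hoff_yu_2017}, Theorem 2]
\label{thm:coverage}
Under C1 and C2, and in particular for the marginal MLE, $C_{\tilde s}$
is an interval with constant coverage $1-\alpha$.
\end{thm}

\subsection{Asymptotic optimality}

Now let $n\to\infty$, with $p$, $\bl X$, $\sigma$ and $j$ allowed to
depend on $n$, and with $\tau^2\geq0$ fixed. The first lemma applies to
any estimates for which the following hold:
\begin{itemize}
\item[A1.] $n-p\to\infty$, and $\sigma^2/n$ has a limit
 $\sigma_\infty^2\in(0,\infty)$.
\item[A2.] $\tilde\tau^2\to\tau^2$ and
 $\tilde\sigma^2/n\to\sigma^2_\infty$ in probability.
\item[A3.] $nw_j^2$ has a limit $w_0^2\in(0,\infty)$.
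\end{itemize}

\begin{lem}
\label{lem:width}
Suppose that $\beta_j\sim N(0,\tau^2)$ and that C1 and A1--A3 hold.
Then $\Exp{|C_{\tilde s}|}\to\Exp{|C_s|}<\infty$, where $C_s$ is the
oracle interval (\ref{eqn:oracle}) with $\nu=w_0\sigma_\infty$.
\end{lem}

The second lemma verifies A2 for the marginal MLE under the assumptions
of Hoff and Yu:
\begin{itemize}
\item[B1.] For every $n$, the design has full column rank,
 $\bs\beta\sim N_p(\bl 0,\tau^2\bl I)$, and
 $\bl y\mid\bs\beta\sim N_n(\bl X\bs\beta,\sigma^2\bl I)$ with
 $\sigma^2=n\sigma_\infty^2$.
\item[B2.] $p/n$ has a limit in $(0,1)$.
\item[B3.] The eigenvalues of $\bl X^\top\bl X/n$ lie in a fixed
 interval $[0,L]$, and their empirical distribution has a weak limit
 that is not a point mass.
\end{itemize}

\begin{lem}
\label{lem:mle}
If B1--B3 hold and $(\tau^2,\sigma_\infty^2)\in\Theta$, then the
marginal MLE satisfies
\[
\big\|(\tilde\tau^2,\tilde\sigma^2/n)-(\tau^2,\sigma^2_\infty)\big\|
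 =O_P(p^{-1/2}).
\]
\end{lem}

Condition B1 gives C1 and $\beta_j\sim N(0,\tau^2)$. Together with B2
it gives A1 and $p\to\infty$, and Lemma \ref{lem:mle} then gives A2. So
Lemma \ref{lem:width} applies whenever A3 holds. With Theorem
\ref{thm:coverage} and Proposition \ref{prp:pratt}, this proves the
main result.

\begin{thm}[\citealp{hoff_yu_2017}, Theorem 3]
\label{thm:main}
Suppose that B1--B3 hold, that $(\tau^2,\sigma_\infty^2)\in\Theta$, and
that $j$ satisfies A3. Then the interval $C_{\tilde s}$ based on the
marginal MLE has constant coverage $1-\alpha$ for every $n$, and
\[
\Exp{|C_{\tilde s}|}\longrightarrow\Exp{|C_s|},
\]
where $C_s$ is the Bayes-optimal constant-coverage interval in the
model $Y\mid\theta\sim N(\theta,w_0^2\sigma_\infty^2)$,
$\theta\sim N(0,\tau^2)$.
\end{thm}

\section{Discussion}

The proofs use somewhat less than is assumed. Condition B2 enters only
through $p\to\infty$ and $n-p\to\infty$. Condition B3 is needed only to
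keep the eigenvalues bounded above and their empirical variance bounded
away from zero. Theorem \ref{thm:main} therefore holds under these
weaker conditions, with no limit for $p/n$ or for the spectrum. Some
spread in the spectrum is necessary for Lemma \ref{lem:mle}: if all
eigenvalues equal $\lambda$, then (\ref{eqn:marginal}) identifies only
$\lambda\tau^2+\sigma_\infty^2$.

The likelihood is never differentiated in its parameters, so $\Theta$
need not be convex and the truth may lie on its boundary. In
particular, $\tau^2=0$ requires no separate argument. Finally, as in
the original theorem, the benchmark is the best procedure in the scalar
model of Section 2. No claim is made about procedures that also exploit
the conditional prior distribution of $\beta_j$ given $\bl u$.

\appendix
\section*{Proofs}

\subsection*{Proof of Proposition \ref{prp:pratt}}

Fix $b\neq0$ and put $x=(b-Y)/\nu$. The ratio of the marginal
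$N(0,\tau^2+\nu^2)$ density of $Y$ to its density under $\theta=b$ is a
strictly increasing function of $\tau^2x^2+2\nu bx$. The event
$\{b\in C_s\}$ is $\{z_{\alpha(1-s(b))}<x<z_{1-\alpha s(b)}\}$, which
has probability $1-\alpha$ under $\theta=b$. If $\tau^2>0$, this range
of $x$ has midpoint $-g(s(b))/2=-\nu b/\tau^2$, the vertex of the
quadratic. If $\tau^2=0$, it is a left half-line for $b>0$ and a right
half-line for $b<0$. In each case it is a sublevel set of the density
ratio. By the Neyman--Pearson lemma it has the least marginal
probability among events with probability $1-\alpha$ under $\theta=b$.
Now integrate over $b$ using (\ref{eqn:gp}). \qed

\subsection*{Proof of Theorem \ref{thm:coverage}}

The function $H_n$ is increasing, so (\ref{eqn:adaptive}) is an
interval. Given $(\bs\beta,\sigma)$, the variable
$U=F((\beta_j-\hat\beta_j)/(w_j\hat\sigma))$ is uniform on $(0,1)$ by
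C1 and independent of $\tilde s(\beta_j)$ by C2. Coverage occurs
exactly when $U$ falls in
$(\alpha-\alpha\tilde s(\beta_j),\,1-\alpha\tilde s(\beta_j))$, a
subinterval of $(0,1)$ of length $1-\alpha$. \qed

\subsection*{Proof of Lemma \ref{lem:width}}

By (\ref{eqn:gp}) and dominated convergence, it is enough to find a
constant $K$ such that, for every $b\neq0$,
\[
\Pr(b\in C_{\tilde s})\to\Pr(b\in C_s)
\qquad\text{and}\qquad
\Pr(b\in C_{\tilde s})\leq\min(1,K/b^2).
\]

By A1 and A3, $w_j^2\sigma^2\to\nu^2$. Hence
$\hat\beta_j\sim N(0,\tau^2+w_j^2\sigma^2)$ converges in distribution
to $Y\sim N(0,\tau^2+\nu^2)$. Both $w_j\hat\sigma$ and
$w_j\tilde\sigma$ tend to $\nu$ in probability, the first by C1 and the
second by A2. Since $\nu b\neq0$ and $g^{-1}$ is continuous on
$[-\infty,\infty]$, we also have $\tilde s(b)\to s(b)$ in probability,
even if $\tau^2=0$. As $F\to\Phi$ uniformly, Slutsky's theorem shows
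that $H_n(b)\to H(b)$ in distribution. The limit is a strictly monotone
function of $Y$, so it has no atoms. The first claim now follows from
(\ref{eqn:oracle}) and (\ref{eqn:adaptive}).

For the second claim, let $b\in C_{\tilde s}$. If $b>0$, then
$\tilde s(b)\geq1/2$, and so
$b<\hat\beta_j+w_j\hat\sigma t_{1-\alpha/2}$. If $b<0$, then
$\tilde s(b)\leq1/2$, and so
$b>\hat\beta_j-w_j\hat\sigma t_{1-\alpha/2}$. In both cases $|b|<R$,
where $R=|\hat\beta_j|+w_j\hat\sigma t_{1-\alpha/2}$. Now
\[
\Exp{R^2}\leq 2(\tau^2+w_j^2\sigma^2)+2w_j^2\sigma^2t_{1-\alpha/2}^2 .
\]
The right side converges, so it is bounded by some $K$. Markov's
inequality gives $\Pr(b\in C_{\tilde s})\leq\Pr(R>|b|)\leq K/b^2$. \qed

\subsection*{Proof of Lemma \ref{lem:mle}}

Put $m=p-1$, and choose the basis $\bl G$ so that $\bs\Lambda$ is
diagonal, with entries $\lambda_1\leq\dots\leq\lambda_m$. Let
$\bar\lambda$ be their mean and $V=m^{-1}\sum_i(\lambda_i-\bar\lambda)^2$
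their variance.

We first check that the $\lambda_i$ inherit the bounds in B3. The
columns of $\bl Q=[\bl G,\bl a/w_j]$ are an orthonormal basis for the
column space of $\bl X$. So $\bl A=\bl Q^\top\bl X\bl X^\top\bl Q/n$
has the same eigenvalues $\gamma_1,\dots,\gamma_p$ as
$\bl X^\top\bl X/n$, and its leading $m\times m$ block is $\bs\Lambda$.
Thus $\lambda_i\in[0,L]$. The matrix $\bl A-\bar\lambda\bl I$ has
operator norm at most $L$, so its last row and last column each have
length at most $L$. Summing the squares of its entries gives
\[
\sum_{i=1}^p(\gamma_i-\bar\lambda)^2\leq mV+2L^2 .
\]
The left side is at least $p$ times the empirical variance of the
$\gamma_i$, which has a positive limit by B3. Hence there is a constant
$V_0>0$ with $V\geq V_0$ for all large $n$. We consider only such $n$,
and write $\lesssim$ for inequality up to a positive factor that
depends only on $\Theta$, $L$ and $V_0$.

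The true and fitted variances of $u_i$, and their ratio, are
\[
v_i=\tau^2\lambda_i+\sigma_\infty^2,\qquad
\tilde v_i=\tilde\tau^2\lambda_i+\tilde\sigma^2/n,\qquad
r_i=v_i/\tilde v_i .
\]
Since $\Theta$ is compact, all of these lie in a fixed compact
subinterval of $(0,\infty)$. Moreover, \emph{the sequence
$r_1,\dots,r_m$ is monotone}, because a ratio of two positive affine
functions of $\lambda\geq0$ has a derivative of constant sign. The
variables $e_i=u_i^2/v_i-1$ are independent, with mean $0$ and variance
$2$. Put $S_k=e_1+\dots+e_k$ and $M=\max_{k\leq m}|S_k|$.

Let $\bs\delta=(\delta_1,\delta_2)=
(\tilde\tau^2-\tau^2,\ \tilde\sigma^2/n-\sigma_\infty^2)$, so that
$\tilde v_i-v_i=\delta_1\lambda_i+\delta_2$. We claim that, for every
value of $\bl u$,
\begin{equation}
m\|\bs\delta\|^2
\overset{\text{(a)}}{\lesssim}\sum_{i=1}^m(\tilde v_i-v_i)^2
\overset{\text{(b)}}{\lesssim}\sum_{i=1}^m(r_i-1-\log r_i)
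\overset{\text{(c)}}{\leq}\sum_{i=1}^m(1-r_i)e_i
\overset{\text{(d)}}{\lesssim}\|\bs\delta\|\,M .
\label{eqn:chain}
\end{equation}
\begin{itemize}
\item[(a)] The first sum equals
$m\{V\delta_1^2+(\bar\lambda\delta_1+\delta_2)^2\}$. Now use $V\geq V_0$
and $\delta_2^2\leq2(\bar\lambda\delta_1+\delta_2)^2+2L^2\delta_1^2$.

\item[(b)] By Taylor's theorem at $1$,
\[
r_i-1-\log r_i\geq\frac{(r_i-1)^2}{2\max(1,r_i)^2}
 =\frac{(\tilde v_i-v_i)^2}{2\max(\tilde v_i,v_i)^2}.
\]

\item[(c)] The truth belongs to $\Theta$, so its likelihood is at most
that of the maximizer. That is,
\[
0\geq\sum_{i=1}^m\Big(\log\tilde v_i+\frac{u_i^2}{\tilde v_i}
   -\log v_i-\frac{u_i^2}{v_i}\Big)
 =\sum_{i=1}^m\big\{(r_i-1)(1+e_i)-\log r_i\big\}.
\]

\item[(d)] Summation by parts and the monotonicity of the $r_i$ give
\[
\sum_{i=1}^m(1-r_i)e_i=(1-r_m)S_m+\sum_{k=1}^{m-1}(r_{k+1}-r_k)S_k
 \leq\big(|1-r_m|+|r_m-r_1|\big)M .
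\]
This is at most $3M\max_i|1-r_i|$, and
$|1-r_i|=|\delta_1\lambda_i+\delta_2|/\tilde v_i\lesssim\|\bs\delta\|$.
\end{itemize}

From (\ref{eqn:chain}) we obtain $\|\bs\delta\|\lesssim M/m$.
Kolmogorov's inequality for partial sums of independent centered
variables states that $\Pr(M\geq x)\leq\mathrm{Var}[S_m]/x^2$ for all
$x>0$. Here $\mathrm{Var}[S_m]=2m$, so $M=O_P(m^{1/2})$ and
$\|\bs\delta\|=O_P(p^{-1/2})$. \qed

\end{document}
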